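\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\SP}{SP}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Sharp Convergence Rates for\\ Stereographic Multiple-Try Metropolis}
\author{Claude}
\date{Autonomous unpublished manuscript}

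\begin{document}
\maketitle

\begin{abstract}
Stereographic multiple-try Metropolis (SMTM) is known to be uniformly ergodic, for each fixed number $N$ of candidates, when the target is positive, continuous and not too heavy-tailed. We determine its total variation distance to the target, up to constants, for every starting point, every time and every $N\le\infty$. The only assumption is a necessary condition on the support. This gives an exact criterion for uniform ergodicity, a rate that is uniform in $N$, and exact polynomial rates for heavier tails. We also prove matching upper and lower bounds on the spectral gap for Student's $t$ targets, a problem raised by Wang and Yang. In fixed dimension $d$, with a large radius parameter and the best step size, $N$ candidates multiply the gap by a factor of order $N^{2/(d+2)}$. We identify the sharp polynomial range of $N$ in which this holds.
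\end{abstract}

\section{Introduction}

Multiple-try Metropolis (MTM), due to \citet{liu2000}, draws $N$ candidates at each iteration and selects one of them by means of a weight function. The candidates can be evaluated in parallel, so it is important to know how the rate of convergence depends on $N$. For heavy-tailed targets, \citet{wy2025} introduced stereographic multiple-try Metropolis (SMTM), which runs MTM on a sphere within the framework of \citet{yang2024}. Their main convergence guarantee \citep[Theorem 2.4]{wy2025} concerns a positive continuous density $\pi$ on $\mathbb{R}^d$ with
\begin{equation}\label{eq:tail}
\sup_{x\in\mathbb{R}^d}\pi(x)(R^2+\|x\|^2)^d<\infty,
\end{equation}
where $R$ is the radius parameter. It states that SMTM with fixed $N$, and with globally-balanced (GB) or locally-balanced (LB) weights, is uniformly ergodic. The minorization constant in the proof is exponentially small in $N$, so the theorem does not say whether additional candidates help. The same paper bounds the spectral gap for Student's $t$ targets from above and leaves a matching lower bound open.

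For $N=1$ the algorithm is stereographic random-walk Metropolis (SRWM). In that case \eqref{eq:tail} characterizes uniform ergodicity among positive continuous targets \citep[Theorem 2.1]{yang2024}. \citet[Section 3.1.3]{bresar2025} study SRWM when \eqref{eq:tail} fails, using drift conditions, and \citet{milinanni2026} bound its mixing time from a warm start by a polynomial in $d$. \citet{grazzi2026} reach heavier tails by changing the projection. All of these works concern a single proposal.

For multiple proposals, \citet{pozza2024} show that $N$ candidates multiply the spectral gap by at most $N$, and by at most a polylogarithmic factor for well-conditioned log-concave targets. A linear gain is possible on some finite spaces \citep{chang2022}. \citet{gagnon2023} find that Euclidean GB-MTM gets stuck in the tails when $N$ is large. \citet{caprio2025} prove that its gap then vanishes for a Gaussian target, and they compare MTM with its $N=\infty$ limit through weak Poincar\'e inequalities. \citet{carigi2026} obtain bounds uniform in $N$ for some preconditioned samplers with bounded Lipschitz potentials. The sharpest results are for proposals that do not depend on the current state. There, exact uniform rates are known \citep{wang2022,yangliu2023,bertholom2026}, and so are polynomial bounds for unbounded weights \citep{deligiannidis2024}. The proofs rely on that independence, which SMTM lacks.

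In this paper we replace the uniform ergodicity theorem of \citet{wy2025} by a two-sided estimate (Theorem~\ref{thm:main}). It holds for all starting points, all times and all $N\le\infty$, and it requires neither positivity, nor continuity, nor \eqref{eq:tail}. We then turn to the spectral gap for Student's $t$ targets and determine its joint dependence on $N$, $R$ and the step size (Theorem~\ref{thm:student}). This confirms the suggestion of \citet{wy2025} that heavy tails allow a gain polynomial in $N$, and it gives the exponent. The dimension is fixed throughout, and our constants depend on it.

Section~\ref{sec:conv} recalls the algorithm and states the bounds in total variation. Section~\ref{sec:gap} treats Student's $t$ targets, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Convergence of Stereographic Multiple-Try Metropolis}\label{sec:conv}

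\subsection{The Algorithm}

The stereographic projection from the unit sphere $\Sd$, without its north pole, onto $\mathbb{R}^d$ is $\SP(z)=R(z_1,\dots,z_d)^T/(1-z_{d+1})$. Let $\pi$ be any probability density on $\mathbb{R}^d$, in a version that is finite everywhere and vanishes off the support. Let $\pi_S$ be the image of $\pi$ under $\SP^{-1}$, and let $\sigma$ be the uniform probability measure on $\Sd$. The density of $\pi_S$ with respect to $\sigma$ is
\[
p(z)\propto\pi(x)(R^2+\|x\|^2)^d,\qquad x=\SP(z),
\]
and we put $p=0$ at the north pole. Thus \eqref{eq:tail} says that $M:=\sup p$ is finite. Since $\SP$ is a bijection, total variation distances and spectral gaps are the same in both coordinate systems. We work on the sphere, with state space $\X=\{p>0\}$.

The proposal $Q(z,\cdot)$ with step size $h>0$ adds to $z$ an $\mathcal N(0,h^2I_d)$ vector in the tangent space and normalizes the sum. In polar coordinates one finds that its density with respect to $\sigma$ is
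\begin{equation}\label{eq:q}
q(z,y)=c_d\,h^{-d}(\cos t)^{-d-1}\exp\Big(-\frac{\tan^2t}{2h^2}\Big)\one_{\{z^Ty>0\}},\qquad t=\dist(z,y),
\end{equation}
where $\dist$ is the geodesic distance. The function $q$ is symmetric and continuous.

We use the weights $\omega(z,y)=(p(y)/p(z))^\theta$ with $0<\theta\le1$. The GB case is $\theta=1$ and the LB case is $\theta=1/2$. Write $w=p^\theta$. One step of SMTM from $z$ is as follows.
\begin{enumerate}
\item Draw $Y_1,\dots,Y_N$ independently from $Q(z,\cdot)$. Select $y=Y_j$ with probability proportional to $w(Y_j)$. If all the weights vanish, stay at $z$.
\item Draw $Y_1^*,\dots,Y_{N-1}^*$ independently from $Q(y,\cdot)$.
\item Move to $y$ with probability
\[
1\wedge\frac{p(y)\,w(z)\sum_{i\le N}w(Y_i)}{p(z)\,w(y)\{w(z)+\sum_{i<N}w(Y_i^*)\}},
\]
and otherwise stay at $z$.
\end{enumerate}
We denote this kernel by $P_N$. We write $P_\infty$ for the ideal scheme, which is the Metropolis--Hastings kernel with proposal density $q(z,y)w(y)/Qw(z)$. Here $Qw(z)=\int w(y)Q(z,\dee y)$. All these kernels are $\pi_S$-reversible. We set
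\[
D_N(z,n)=\sup_U|P_N^n(z,U)-\pi_S(U)|,\qquad
\Gap(P_N)=\inf_f\frac{\mathcal E(f)}{\Var_{\pi_S}(f)},
\]
where $\mathcal E(f)=\frac12\iint(f(z)-f(y))^2\pi_S(\dee z)P_N(z,\dee y)$.

\subsection{Two-Sided Bounds in Total Variation}

Let $\K\subset\Sd$ be the closed support of $\pi_S$. We make one assumption.
\begin{itemize}
\item[(C)] $\K$ is not the union of two nonempty sets $\K_1,\K_2$ such that $z^Ty\le0$ for all $z\in\K_1$ and $y\in\K_2$.
\end{itemize}
Condition (C) holds whenever the support of $\pi$ is connected. It is necessary for convergence, because two such sets would both have positive mass and the chain could not pass between them.

The rate of convergence is governed by the function
\begin{equation}\label{eq:r}
r_N(z)=\Big(1+p(z)^{1-\theta}+\frac{p(z)}{N}\Big)^{-1},
\end{equation}
where $p(z)/\infty=0$. Up to constants, $r_N(z)$ is the probability of leaving $z$ in one step. For $t>0$ define
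\[
\Phi_N(z,n;t)=\big(1-t\,r_N(z)\big)_+^n+\int\big(1-t\,r_N(y)\big)_+^n\,\pi_S(\dee y).
\]
The first term accounts for a chain that has not yet left its starting point. The second accounts for the part of the target that it has not yet reached.

\begin{theorem}\label{thm:main}
Assume {\rm(C)}. There are constants $0<c<1\le C$, depending only on $d,h,R$ and $\pi$, such that for all $\theta\in(0,1]$, $N\in\{1,2,\dots,\infty\}$, $z\in\X$ and $n\ge1$,
\begin{equation}\label{eq:main}
\tfrac14\,\Phi_N(z,n;C)\le D_N(z,n)\le C\,\Phi_N(z,n;c),
\end{equation}
and
\begin{equation}\label{eq:maingap}
c\,\essinf_{\pi_S} r_N\le\Gap(P_N)\le C\essinf_{\pi_S} r_N.
\end{equation}
Moreover, there is $\eta=\eta(d,h)>0$ with the following property. For each $p_0>0$, the same constants $c,C$, depending only on $(d,h,p_0)$, work for all targets with $\sigma(p<p_0)\le\eta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
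\end{proof}

\subsection{Uniform and Polynomial Ergodicity}

Taking the supremum over $z$ in \eqref{eq:main} gives the following criterion.

\begin{corollary}\label{cor:uniform}
Assume {\rm(C)}.
\begin{enumerate}
\item[(i)] If $M<\infty$, let $\rho_N=(1+M^{1-\theta}+M/N)^{-1}$. Then for all $N\le\infty$ and $n\geq1$,
\[
\tfrac14(1-C\rho_N)_+^n\le\sup_{z\in\X}D_N(z,n)\le2C(1-c\rho_N)^n.
\]
Since $\rho_N\ge1/(3M)$, uniform ergodicity holds with a single rate for all $N$.
\item[(ii)] If $M=\infty$ and $(\theta,N)\ne(1,\infty)$, then $P_N$ is not uniformly ergodic.
\item[(iii)] The globally-balanced ideal scheme, for which $r_\infty\equiv1/2$, is uniformly ergodic for every target.
\end{enumerate}
\end{corollary}

Part (i) contains Theorems 2.4 and 4.3 of \citet{wy2025}. Part (iii) shows that the tail condition in the second of these can be dropped for GB weights. By part (ii), it cannot be dropped for LB weights.

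\begin{remark}
The last assertion of Theorem~\ref{thm:main} covers classes in which $M$ is arbitrarily large. One example is the class of mixtures giving weight at least $1/2$ to the density proportional to $(R^2+\|x\|^2)^{-d}$. Over such a class, at a fixed step size, the relaxation time and the worst-case mixing time are both of order $1+M/N$ for GB weights, and of order $\sqrt M+M/N$ for LB weights. So the linear upper bound of \citet{pozza2024} is attained in order, up to $N\asymp M$ for GB weights and up to $N\asymp\sqrt M$ for LB weights.
\end{remark}

The next result covers Student's $t$ distributions with fewer than $d$ degrees of freedom, for which \eqref{eq:tail} fails.

\begin{corollary}\label{cor:poly}
Suppose that $\pi(x)\asymp(1+\|x\|)^{-d-\nu}$ with $0<\nu<d$. For each $z\in\X$ there is $C_z$ such that, for all finite $N$ and all $n\ge C_z\log(eN)$,
\[
D_N(z,n)\asymp
\begin{cases}
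(nN)^{-\nu/(d-\nu)}, & \text{globally-balanced},\\
(n\min\{n,N\})^{-\nu/(d-\nu)}, & \text{locally-balanced}.
\end{cases}
\]
The implied constants do not depend on $z$, $n$ or $N$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:poly}.
\end{proof}

For $N=1$ this is the regime studied by \citet[Section 3.1.3]{bresar2025}, and we do not claim the exponent in that case as new. The corollary gives the exact order jointly in $n$ and $N$.

\section{Spectral Gap in the Large $N$ Regime}\label{sec:gap}

In this section $N$ is finite, $\theta\in[1/2,1]$, and
\begin{equation}\label{eq:student}
\pi(x)\propto(1+\|x\|^2/\nu)^{-(d+\nu)/2},\qquad \nu\ge d,\qquad R\ge\sqrt\nu.
\end{equation}
For such targets, \citet[Proposition 4.6]{wy2025} bound the gap from above by a multiple of $N^{2/i}$ for each positive integer $i<d$. They ask for a lower bound that confirms a polynomial benefit from increasing $N$.

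No gap exceeds $2$, so a growth rate in $N$ only has meaning along a family of increasingly hard problems. We take $R$ as the large parameter. This corresponds to a sphere that is too large for the target. The step size should be allowed to change with $N$, so we need bounds that are uniform in $(N,R,h)$.

\subsection{Matching Bounds}

We begin with an upper bound that holds for every step size.

\begin{proposition}\label{prop:upper}
Under \eqref{eq:student}, there is $C=C(d,\nu,\theta)$ such that for all $N$, $R$ and $h>0$,
\[
\Gap(P_N)\le C\min\Big\{\bar h^2,\frac{N}{(R\bar h)^d}\Big\}\le C\Big(\frac N{R^d}\Big)^{2/(d+2)},\qquad \bar h=h\wedge1.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The first term comes from diffusion through the tails, and the second from holding near the mode. There is one further obstruction, which is described by the exponent
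\begin{equation}\label{eq:kappa}
\kappa=\frac{(\theta^2(d+\nu)-d)_+}{\theta(d+\nu)+d}.
\end{equation}
It equals $\nu/(2d+\nu)$ for GB weights and $(\nu-3d)_+/(6d+2\nu)$ for LB weights.

\begin{theorem}\label{thm:student}
Under \eqref{eq:student}, there are positive constants $h_0,c,C$, depending only on $(d,\nu,\theta)$, such that the following holds. Put $\Lambda=\sqrt{\log(eN)}$. If $N^{1/d}/R\le h\le h_0/\Lambda^2$, then
\[
c\min\Big\{h^2,\frac{N}{(Rh)^d},N^{-\kappa}e^{-C\Lambda}\Big\}\le\Gap(P_N)\le C\min\Big\{h^2,\frac{N}{(Rh)^d},N^{-\kappa}e^{C\Lambda}\Big\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:student}.
\end{proof}

The two sides always agree up to a factor $N^{o(1)}$. They agree up to a constant whenever one of the first two terms attains the minimum on the left.

\begin{remark}
The third term is a form of the pathology that \citet{gagnon2023} found for Euclidean GB-MTM. At a certain distance from the mode, the chain nearly always selects a candidate close to the mode. The auxiliary draws then come closer still, and the move is rejected. For fixed $R$ and $h$, Theorem~\ref{thm:main} shows that this cannot drive the gap to zero, in agreement with \citet[Section 4.2]{wy2025}. Theorem~\ref{thm:student} shows that the protection is not uniform in $R$ and $h$. It also shows that LB weights are affected when $\nu>3d$.
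\end{remark}

\subsection{Optimal Step Size}

Let $\Gap^*_N=\sup_{h>0}\Gap(P_N)$ and $\delta_*=2/(2+(d+2)\kappa)$.

\begin{corollary}\label{cor:opt}
Assume \eqref{eq:student}.
\begin{enumerate}
\item[(i)] Let $0<\delta<\delta_*$. For all sufficiently large $R$ and all $1\le N\le R^{d\delta}$,
\[
\Gap^*_N\asymp\Big(\frac N{R^d}\Big)^{2/(d+2)},\qquad\text{and hence}\qquad\frac{\Gap^*_N}{\Gap^*_1}\asymp N^{2/(d+2)}.
\]
The implied constants depend only on $(d,\nu,\theta)$, and this order is attained at $h_*=(N/R^d)^{1/(d+2)}$.
\item[(ii)] If $\delta_*<\delta<1$ and $N=\lfloor R^{d\delta}\rfloor$, then $\Gap_N^*=o\big((N/R^d)^{2/(d+2)}\big)$ as $R\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

So optimally tuned SMTM improves on optimally tuned SRWM by a power of $N$. For LB weights and $d\le\nu\le3d$ we have $\delta_*=1$, and the gain continues until $N$ is almost $R^d$.

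\section{Conclusion}\label{sec:concl}

At a fixed step size, the convergence of SMTM is described by the single function $r_N$, whatever the tails of the target. For Student's $t$ targets with a large radius parameter, tuning the step size leads to a gain of order $N^{2/(d+2)}$ over SRWM. When $\kappa>0$, this gain ends early because of the rejection mechanism known from Euclidean MTM. We have not tracked the dependence of the constants on $d$. It remains to join these bounds with the high-dimensional results of \citet{wy2025} and \citet{milinanni2026}.

\appendix

\section{Proofs in Section~\ref{sec:conv}}

We write $P=P_N$ and $r=r_N$. For finite $N$, let $S_z$ denote the sum of $w$ over $N-1$ independent draws from $Q(z,\cdot)$. By exchangeability of the candidates, the accepted moves from $z$ have $\sigma$-density
\begin{equation}\label{eq:P}
P(z,y)=Nq(z,y)\,\E\Big[\frac{w(y)}{w(y)+S_z}\wedge\frac{p(y)}{p(z)}\frac{w(z)}{w(z)+S_y}\Big],\qquad z,y\in\X,
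\end{equation}
where $S_z$ and $S_y$ are independent. Their density with respect to $\pi_S$ is the symmetric function
\begin{equation}\label{eq:k}
k(z,y)=q(z,y)\,\E\Big[1\Big/\max\Big\{p(y)^{1-\theta}\frac{w(y)+S_z}N,\ p(z)^{1-\theta}\frac{w(z)+S_y}N\Big\}\Big].
\end{equation}
For $N=\infty$, \eqref{eq:k} holds with the two fractions replaced by $Qw(z)$ and $Qw(y)$. Let $a(z)=\int k(z,y)\pi_S(\dee y)$ be the probability of leaving $z$.

Bounding the maximum by the sum and applying Jensen's inequality gives
\begin{equation}\label{eq:jensen}
k(z,y)\ge\frac{q(z,y)}{(p(z)+p(y))/N+p(y)^{1-\theta}Q(p^\theta)(z)+p(z)^{1-\theta}Q(p^\theta)(y)}.
\end{equation}
Since $\pi_S$ has no atoms, we also have the standard holding bounds \citep[cf.][]{rt1996}
\begin{equation}\label{eq:hold}
D_N(z,n)\ge(1-a(z))^n,\qquad\Gap(P)\le\essinf a.
\end{equation}
For the second, use as test functions the indicators of subsets of $\{a\le t\}$ with small positive mass.

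\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Note that $r\le1$ everywhere and that $r\ge1/3$ on $\{p\le1\}$. We first collect the properties of the kernel that the proof uses.

\begin{lemma}\label{lem:kernel}
Assume {\rm(C)}. There are an integer $m\ge2$ and constants $L\ge1$, $A\ge3$ and $\varepsilon\in(0,1/2]$, none depending on $N$ or $\theta$, such that the following hold with $B=\{1/L\le p\le L\}$ and $H=\{p\ge1/L\}$. For every $z\in\X$:
\begin{enumerate}
\item[(a)] $P(z,B\setminus\{z\})\ge\varepsilon r(z)$ and $P^m(z,\cdot)\ge\varepsilon r(z)\,\sigma(\cdot\mid B)$;
\item[(b)] $k(z,y)\le A\min\{r(z),r(y)\}$ for all $y\in H$, and $a(z)\le Ar(z)$.
\end{enumerate}
There is $\eta(d,h)>0$ such that, if $\sigma(p<p_0)\le\eta$, these constants depend only on $(d,h,p_0)$.
\end{lemma}

\begin{proof}
Let $\bar q=\sup q\ge1$. For a Borel set $U$ define
\[
q_U^{(m)}(z,y)=\int_{U^{m-1}}q(z,u_1)q(u_1,u_2)\cdots q(u_{m-1},y)\,\sigma(\dee u_1)\cdots\sigma(\dee u_{m-1}).
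\]
This function is continuous. Every neighbourhood of a point of $\K$ meets $\X$ in a set of positive measure, and $\X\subset\K$. Hence, for $z,y\in\K$, we have $q^{(m)}_\X(z,y)>0$ exactly when $z$ and $y$ are joined by a path of $m$ steps in $\K$ whose consecutive points have positive inner product. Points may be repeated, so these relatively open subsets of $\K^2$ increase with $m$. They cover $\K^2$ by (C). By compactness, $q_\X^{(m)}\ge2\delta$ on $\K^2$ for some $m\geq2$ and $\delta>0$.

Since $q_B^{(m)}\ge q_\X^{(m)}-m\bar q^m\sigma(\X\setminus B)$, for $L$ large we obtain
\begin{equation}\label{eq:bulk}
q_B^{(m)}\ge\delta\ \text{ on }\K^2,\qquad\text{and therefore}\qquad Q(z,B)\ge\beta:=\delta\bar q^{\,1-m}\ \text{ for }z\in\K.
\end{equation}
All later constants depend only on $(\bar q,m,\delta,L)$.

For the last assertion, note that $q_{\Sd}^{(3)}\ge2\delta$ everywhere for some $\delta=\delta(d,h)>0$. Put $\eta=\delta/(6\bar q^3)$ and $L=\max\{1/p_0,1/\eta\}$. Markov's inequality gives $\sigma(\Sd\setminus B)\le2\eta$, so \eqref{eq:bulk} holds with $m=3$.

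(a) We have $Q(p^\theta)\le\bar q\int p^\theta\dee\sigma\le\bar q$. For $y\in B$, the denominator in \eqref{eq:jensen} is therefore at most $2L\bar q/r(z)$. Hence
\[
P(z,y)\ge\frac{r(z)\,q(z,y)}{2L^2\bar q},\qquad z\in\X,\ y\in B.
\]
Integrating over $B$ gives the first claim. For the second, apply this bound $m$ times, and use \eqref{eq:bulk} and the fact that $r\ge1/(3L)$ on $B$.

(b) First let $z\in H$ and $y\in\X$. Then $w(z)+S_y\ge(1+\xi)/L$, where $\xi\sim\mathrm{Bin}(N-1,Q(y,B))$ counts the draws that fall in $B$. Also $\E[N/(1+\xi)]\le1/Q(y,B)\le1/\beta$. Keeping only the second entry of the maximum in \eqref{eq:k}, we get
\[
k(z,y)\le\bar q\min\Big\{\frac N{p(z)},\frac{L}{\beta\,p(z)^{1-\theta}}\Big\}.
\]
The same bound holds for $N=\infty$, because $Qw(y)\ge\beta/L$. Since $1\le Lp(z)^{1-\theta}$ on $H$, it follows that $k(z,y)\le A'r(z)$, with $A'=\bar q(1+L(L+1)/\beta)$.

Now let $y\in H$ and $z\in\X$. By symmetry $k(z,y)\le A'r(y)\le A'$. If $z\notin H$, then $r(z)\ge1/3$. So both claims hold with $A=3A'$.
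\end{proof}

For the rest of this subsection, $C$ and $C_1$ depend only on $(m,A,\varepsilon)$. We fix $z\in\X$ and write $D(n)=D_N(z,n)$. The lower bound in \eqref{eq:main} rests on the next lemma. It says that a small distance at time $n$ forces exponential decay at all earlier times.

\begin{lemma}\label{lem:interp}
Let $\lambda_0=\varepsilon/3$. There is $C_1\ge1$ such that, if $n\geq1$, $0<\lambda\le\lambda_0$ and $D(n)\le e^{-\lambda n}$, then $D(j)\le C_1e^{-\lambda j/4}$ for all $0\le j\le n$.
\end{lemma}

\begin{proof}
Let $(Z_j)$ be the chain started at $z$. Let $\tau_1$ be the time of the first accepted move, and $\tau$ the time of the first accepted move that lands in $H$. By \eqref{eq:hold} we have $1-a(z)\le e^{-\lambda}$, so $\PP(\tau_1>j)\le e^{-\lambda j}$. From any state outside $H$, the chain enters $H$ in one step with probability at least $\lambda_0$. Hence $\PP(\tau-\tau_1>j\mid\tau_1)\le e^{-\lambda j}$ as well. An integer-valued variable with this tail bound is dominated by one plus an exponential variable of rate $\lambda$. Therefore
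\begin{equation}\label{eq:tau}
\E e^{\lambda\tau/2}\le(2e^{\lambda/2})^2\le5.
\end{equation}

Let $g_i$ be the $\pi_S$-density of $\PP(\tau=i,Z_i\in\cdot)$. By both parts of Lemma~\ref{lem:kernel},
\[
g_i(y)=\one_H(y)\,\E[\one_{\{\tau\ge i\}}k(Z_{i-1},y)]\le A\,\E[\one_{\{\tau\ge i\}}r(Z_{i-1})]\le\frac A\varepsilon\PP(\tau=i).
\]
Put $\bar g_i=g_i-\PP(\tau=i)$ and $u_j=\sum_{i=1}^jP^{j-i}\bar g_i$. Then $|\bar g_i|\le(A/\varepsilon)\PP(\tau=i)$ and $|u_j|\le A/\varepsilon$. The Markov property and reversibility give
\[
P^j(z,\cdot)-\pi_S=u_j\pi_S+\PP(\tau>j,Z_j\in\cdot)-\PP(\tau>j)\pi_S.
\]
With norms taken in $L^1(\pi_S)$ and $L^2(\pi_S)$, it follows that
\begin{equation}\label{eq:Du}
\big|D(j)-\tfrac12\|u_j\|_1\big|\le\PP(\tau>j)\le5e^{-\lambda j/2}.
\end{equation}
In particular, $\|u_n\|_2^2\le\|u_n\|_\infty\|u_n\|_1\le Ce^{-\lambda n/2}$.

Let $\Pi$ be the spectral projection of the self-adjoint operator $P$ onto $\{t:|t|\ge e^{-\lambda/2}\}$. On the range of $\Pi$, the operator $P$ has an inverse of norm at most $e^{\lambda/2}$. By \eqref{eq:tau}, the series $f=\sum_{i\ge1}P^{-i}\Pi\bar g_i$ converges, and $\|f\|_2\le5A/\varepsilon$. Moreover,
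\[
u_j-P^jf=\sum_{i\le j}P^{j-i}(I-\Pi)\bar g_i-\sum_{i>j}P^{j-i}\Pi\bar g_i.
\]
In both sums the $i$th term has norm at most $e^{-\lambda(j-i)/2}\|\bar g_i\|_2$. So $\|u_j-P^jf\|_2\le Ce^{-\lambda j/2}$ for every $j$. Taking $j=n$ gives $\|P^nf\|_2\le Ce^{-\lambda n/4}$. H\"older's inequality for the spectral measure of $f$ now yields
\[
\|P^jf\|_2\le\|f\|_2^{1-j/n}\|P^nf\|_2^{j/n}\le Ce^{-\lambda j/4},\qquad0\le j\le n.
\]
Hence $\|u_j\|_1\le Ce^{-\lambda j/4}$, and \eqref{eq:Du} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound in \eqref{eq:main}.} We use the splitting construction for a small function \citep{nummelin1984}. Let $(Z_j)$ and $(Z_j')$ be chains with kernel $P^m$, with $Z_0=z$ and $Z_0'\sim\pi_S$. Put $\varrho_j=r(Z_j)\wedge r(Z_j')$. At step $j+1$, toss a coin with success probability $\varepsilon\varrho_j$. On success, both chains move to a common draw from $\sigma(\cdot\mid B)$ and stay together afterwards. On failure, each moves according to its residual law. Lemma~\ref{lem:kernel}(a) makes this possible, and each chain has kernel $P^m$ with respect to the joint filtration $(\mathcal F_j)$.

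Let $T$ be the time of the first success. Since $(1-t)e^t\le1$, the process
\[
W_j=\one_{\{T>j\}}\exp\Big(\varepsilon\sum_{i<j}\varrho_i\Big)
\]
is a supermartingale. It satisfies $W_0=1$ and $W_j\le eW_{j-1}$.

Fix $l\ge1$ and let $g=e^{-\varepsilon lr}$. Define $G_0=g(Z_0)+g(Z_0')$ and
\[
G_j=g(Z_j)\one_{\{Z_j\ne Z_{j-1}\}}+g(Z_j')\one_{\{Z_j'\ne Z_{j-1}'\}},\qquad j\ge1.
\]
The minimum of $\varrho_0,\dots,\varrho_{l-1}$ is first attained either at time $0$ or just after a move of the chain that attains it. Hence
\[
\one_{\{T>l\}}\le W_l\exp\big(-\varepsilon l\min_{j<l}\varrho_j\big)\le W_l\sum_{j<l}G_j.
\]
To pass from $u$ to a set $U\subset H\setminus\{u\}$ in $m$ steps, the original chain must make an accepted move into $U$. So Lemma~\ref{lem:kernel}(b) gives $P^m(u,U)\le mA\int_Ur\,\dee\pi_S$. Off $H$ we have $g\le e^{-\varepsilon l/3}$. Therefore, for $1\le j<l$,
\[
\E[W_lG_j]\le\E[W_jG_j]\le e\,\E\big[W_{j-1}\E[G_j\mid\mathcal F_{j-1}]\big]\le2e\Big(e^{-\varepsilon l/3}+mA\int rg\,\dee\pi_S\Big).
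\]
Also $\E[W_lG_0]\le\E G_0$. Both $le^{-\varepsilon l/3}$ and $lrg$ are at most $Ce^{-\varepsilon lr/6}$. Summing over $j$, we obtain
\[
D(ml)\le\PP(T>l)\le e^{-\varepsilon lr(z)}+C\int e^{-\varepsilon lr/6}\,\dee\pi_S.
\]
For $n\ge m$, take $l=\lfloor n/m\rfloor\ge n/(2m)$. Since $D$ is nonincreasing and $e^{-t}\le1-t/2$ on $[0,1]$, the upper bound follows with $c=\varepsilon/(24m)$. For $n<m$ it holds because $\Phi_N(z,n;c)\ge1$.

\emph{Lower bound in \eqref{eq:main}.} We may assume that $D(n)<1$. Let
\[
\lambda=\min\{\lambda_0,-n^{-1}\log D(n)\}>0,
\]
so that Lemma~\ref{lem:interp} applies. Write $P^j(z,\cdot)=(1-a(z))^j\delta_z+(1-\psi_j)\pi_S$, with $\psi_0=1$. Since $\int k(u,y)\pi_S(\dee u)=a(y)$, the functions $\psi_j$ satisfy
\[
\psi_{j+1}(y)=(1-a(y))\psi_j(y)-\int k(u,y)\,\{P^j(z,\dee u)-\pi_S(\dee u)\}.
\]
For $y\in H$ we have $0\le k(\cdot,y)\le Ar(y)$, so the integral is at most $Ar(y)D(j)$.

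Let $K=32AC_1$ and $U=\{y\in\X:r(y)\le\lambda/K\}$. Then $U\subset H$. For $y\in U$ we have $a(y)\le\lambda/16$, and so $1-a(y)\ge e^{-\lambda/8}$. Iterating the recursion and using Lemma~\ref{lem:interp}, we get
\begin{align*}
\psi_n(y)&\ge(1-a(y))^n\Big\{1-Ar(y)\sum_{j<n}e^{\lambda(j+1)/8}D(j)\Big\}\\
&\ge(1-a(y))^n\Big\{1-\frac{A\lambda}K\cdot\frac{16C_1}\lambda\Big\}\ge\frac12(1-Ar(y))^n,\qquad y\in U.
\end{align*}
Testing on the set $U\setminus\{z\}$ gives $\int_U(1-Ar)^n\dee\pi_S\le2D(n)$.

Now take any $C\ge K/\lambda_0$. Off $U$ we have $Cr\ge\lambda/\lambda_0$. There, $(1-Cr)_+^n$ vanishes if $\lambda=\lambda_0$, and otherwise it is at most $e^{-\lambda n}=D(n)$. Finally, $(1-Cr(z))_+^n\le(1-a(z))^n\le D(n)$. Adding the three contributions gives $\Phi_N(z,n;C)\le4D(n)$.

\emph{Proof of \eqref{eq:maingap}.} The upper bound follows from \eqref{eq:hold} and $a\le Ar$. For the lower bound, let $r_*=\essinf r$, and let $f$ be bounded with mean zero. By \eqref{eq:main},
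\[
\langle f,P^{2n}f\rangle\le4C\|f\|_\infty^2(1-cr_*)^{2n}\qquad\text{for all }n\geq 1.
\]
So the spectral measure of $f$ is carried by $\{|t|\le1-cr_*\}$. Such functions are dense among the mean-zero functions in $L^2(\pi_S)$, and hence $\Gap(P)\ge cr_*$.

The last assertion of the theorem follows from the last assertion of Lemma~\ref{lem:kernel}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:poly}}\label{app:poly}

\begin{proof}
Here $p\asymp(1+\|x\|)^{d-\nu}$. Put $\alpha=\nu/(d-\nu)$. Then $\pi_S(p>t)\asymp t^{-\alpha}$ for $t\ge1$, and the upper estimate holds for all $t>0$. Let $t_n=nN$ in the GB case and $t_n=n\min\{n,N\}$ in the LB case.

On $\{p>4C^2t_n\}$ we have $r\le1/(2Cn)$, and so $(1-Cr)^n\ge1/2$. The lower bound in \eqref{eq:main} gives $D_N(z,n)\gtrsim t_n^{-\alpha}$.

For the upper bound, note that $3nr\ge\min\{n,(t_n/p)^{1/2},t_n/p\}$ in both cases. Split the state space into $\{p>t_n\}$ and the sets $\{2^{-i-1}t_n<p\le2^{-i}t_n\}$ for $i\ge0$. This gives
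\[
\int e^{-cnr}\dee\pi_S\lesssim e^{-cn/3}+t_n^{-\alpha}\Big(1+\sum_{i\ge0}2^{i\alpha}\exp(-c2^{i/2}/3)\Big)\lesssim e^{-cn/3}+t_n^{-\alpha}.
\]
Since $r_N(z)\ge r_1(z)$, both $e^{-cn/3}$ and $e^{-cnr_N(z)}$ are at most $(nN)^{-\alpha}\le t_n^{-\alpha}$ when $n\ge C_z\log(eN)$ and $C_z$ is large enough.
\end{proof}

\section{Proofs in Section~\ref{sec:gap}}

In this appendix the target is always written $\pi_S$, and a bare $\pi$ is the number $3.14\ldots$. Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $(d,\nu,\theta)$.

Let $s=s(z)\in[0,\pi]$ be the distance from $z$ to the south pole, so that $\|\SP(z)\|=R\tan(s/2)$. Under \eqref{eq:student},
\begin{equation}\label{eq:ps}
p=\frac{c_{d,\nu}R^d\cos^{\nu-d}(s/2)}{\{1+(R^2/\nu-1)\sin^2(s/2)\}^{(d+\nu)/2}}\asymp\frac{R^d(\pi-s)^{\nu-d}}{(1+Rs)^{d+\nu}}.
\end{equation}
In particular, $p$ is nonincreasing in $s$.

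If $Y\sim Q(z,\cdot)$, then $\dist(z,Y)=\arctan(h\chi)\le h\chi$, where $\chi$ is the norm of a standard Gaussian vector in $\mathbb{R}^d$. For $h\le1$, \eqref{eq:q} gives
\begin{equation}\label{eq:qb}
q\lesssim h^{-d}\ \text{ everywhere},\qquad q(z,y)\gtrsim h^{-d}\ \text{ if }\dist(z,y)\le h.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

\begin{proof}
As in \citet{pozza2024}, we combine a holding bound with a Lipschitz test function. Here the test function is placed in the tail.

Let $s(z)\le1/(2R)$, so that $p(z)\asymp R^d$. By \eqref{eq:P}, $a(z)\le N\,Qp(z)/p(z)$. If $h\le1$, then $Qp(z)\lesssim h^{-d}$ by \eqref{eq:qb}. If $h>1$, then $q(z,y)\lesssim1$ when $\dist(z,y)\le1$, and $p(y)\lesssim1$ otherwise, so $Qp(z)\lesssim1$. In both cases \eqref{eq:hold} gives $\Gap(P)\lesssim N(R\bar h)^{-d}$.

The bound $\Gap(P)\lesssim\bar h^2$ is trivial for $h>1$, so let $h\le1$. Take $f=(\frac12-|s-\frac52|)_+$, which is $1$-Lipschitz and supported on $\{2\le s\le3\}$. Let $z$ lie in this set. Every candidate has $s\ge2-\pi/2$, and so has weight $\lesssim R^{-\nu\theta}$. With probability bounded below, a candidate has $s\le3.1$, and then it has weight $\gtrsim R^{-\nu\theta}$. Let $\xi$ count the terms of $S_z$ of this last kind. Then
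\[
P(z,y)\lesssim q(z,y)\,\E[N/(1+\xi)]\lesssim q(z,y).
\]
By reversibility, $\mathcal E(f)\lesssim\pi_S(2\le s\le3)\,h^2\E\chi^2\lesssim R^{-\nu}h^2$. On the other hand, $\pi_S(f=0)\ge\pi_S(s\le\pi/2)\ge1/2$, and so
\[
\Var_{\pi_S}(f)\ge\pi_S(f=0)\int f^2\dee\pi_S\gtrsim R^{-\nu}.
\]
This proves the first inequality of the proposition. The second follows by bounding the minimum by the geometric mean with weights $d/(d+2)$ and $2/(d+2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:student}}\label{app:student}

We write $X\lessapprox Y$ if $X\le e^{C\Lambda}Y$, and $X\approx Y$ if this holds in both directions. Put
\[
V=(Rh)^d\ge N,\qquad b=1+\nu/d\ge2,\qquad\gamma=\theta b\ge1,\qquad\ell_*=N^{(1+\kappa)/\gamma}.
\]
Then $\kappa=(\theta\gamma-1)_+/(1+\gamma)\le\gamma-1$. It follows that
\begin{equation}\label{eq:lstar}
N^{1/\gamma}\le\ell_*\le N,\qquad\ell_*N^{-\theta}\ge N^{-\kappa},
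\end{equation}
with equality in the last relation if $\kappa>0$.

We divide the sphere into shells. Let $n=\lceil10\pi/h\rceil$, $\Delta=\pi/n\in[h/11,h/10]$, and
\[
A_j=\{j\Delta\le s<(j+1)\Delta\},\qquad0\le j<n.
\]
Choose $C_0\ge22$, depending only on $d$, such that $\PP(\chi>C_0\Lambda/22)\le1/(4N)$ for all $N$. Let $J=\lceil C_0\Lambda\rceil$, and call $I=A_0\cup\dots\cup A_J$ the inner region. It contains $\{s\le2h\Lambda\}$. We take $h_0\le1$ small enough that $(J+1)\Delta+h\le1$.

Let $p_h\asymp R^dV^{-b}$ be the value of $p$ at $s=h$, and put $\hat p=p/p_h$. Formula \eqref{eq:P} is unchanged if $w$ is multiplied by a constant, so from now on we take $w=\hat p^{\,\theta}$.

Let $v=(s/h)^d$, and call $\{v\le1\}$ the cap. Under $\sigma$, the variable $v$ has density $\asymp h^d$ on $[0,1]$. By \eqref{eq:ps},
\begin{equation}\label{eq:phat}
\hat p\asymp(V\wedge v^{-1})^b\ \text{ on the cap},\qquad\hat p\le1\ \text{ off the cap},\qquad\hat p\gtrapprox1\ \text{ on }I.
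\end{equation}
Let $u\in I$, let $y$ lie in the cap, and put $t=\dist(u,y)\le1$. Then $|t-s(u)|\le h$ and $t^4/h^2\lesssim h^2\Lambda^4\le1$. Hence $\tan^2t=s(u)^2+O(h^2\Lambda)$, and \eqref{eq:q} gives
\begin{equation}\label{eq:ell}
Nq(u,y)\approx h^{-d}\ell(u),\qquad\text{where }\ \ell(u)=Ne^{-s(u)^2/(2h^2)}.
\end{equation}
Thus $\ell(u)$ measures the expected number of candidates from $u$ that fall in the cap.

Finally, put $\mu=h^dp_h\asymp(Rh)^{-\nu}$ and $m_j=\pi_S(A_j)$. By \eqref{eq:ps}, $m_0\asymp1$, and $m_j\asymp\mu j^{-\nu-1}(1-j/n)^{\nu-1}$ for $j\ge1$. Since $\nu\ge1$,
\begin{equation}\label{eq:mass}
\sum_{j\ge1}m_j\lesssim\mu,\qquad m_j\lesssim m_i\ \ (1\le i\le j),\qquad m_j\gtrapprox\mu\ \ (1\le j\le J).
\end{equation}

The mean of $S_u$ can be far larger than its typical value, so \eqref{eq:jensen} is not enough here. The next lemma estimates the typical value.

\begin{lemma}\label{lem:sums}
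\begin{enumerate}
\item[(a)] For $u\in I$, we have $S_u\lessapprox N+\ell(u)^\gamma$ with probability at least $1/2$.
\item[(b)] For $u\in I$ and $N\ge2$, we have $\E[(1+S_u)^{-1}]\lessapprox\ell(u)^{-\gamma}$.
\item[(c)] Let $J<j<n$, and let $w_j$ be the value of $w$ at $s=j\Delta$. For $u\in A_{j-1}\cup A_j$, we have $S_u\lesssim Nw_j$ with probability at least $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The draws outside the cap contribute at most $N$. Let $S'$ be the contribution of the others. For $t\ge1$, the subadditivity of $x\mapsto1\wedge x$, together with \eqref{eq:phat} and \eqref{eq:ell}, gives
\[
\PP(S'>t)\le\E\Big[1\wedge\frac{S'}t\Big]\lessapprox\ell(u)\int_0^1\Big(1\wedge\frac{v^{-\gamma}}t\Big)\dee v\le\ell(u)\,t^{-1/\gamma}(1+\log t).
\]
The last step uses $1\wedge x^\gamma\le1\wedge x$. Take $t=e^{C'\Lambda}(N+\ell(u)^\gamma)$. The probability is then at most $e^{(C-C'/\gamma)\Lambda}(C'+\gamma+2)\Lambda^2$, which is less than $1/2$ if $C'$ is large.

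(b) Let $v_0$ be the minimum of $1$ and the values of $v$ at the $N-1$ draws. By \eqref{eq:phat}, $(1+S_u)^{-1}\lesssim V^{-\gamma}+v_0^\gamma$. By \eqref{eq:ell}, $\PP(v_0>t)\le\exp(-e^{-C\Lambda}\ell(u)t)$ for all $t\ge0$. So $\E v_0^\gamma\lessapprox\ell(u)^{-\gamma}$. The claim follows because $\ell(u)\le N\le V$.

(c) Here $s(u)/2\ge C_0\Lambda h/22$. By the choice of $C_0$, with probability at least $3/4$ every draw $Y_i$ has $s(Y_i)\ge s(u)/2\ge j\Delta/4$. Also,
\[
\pi-s(Y_i)\le(n-j+1)\Delta+h\chi_i\lesssim(n-j)\Delta\,(1+\chi_i),
\]
where the $\chi_i$ are copies of $\chi$. On that event, \eqref{eq:ps} gives $S_u\lesssim w_j\sum_i(1+\chi_i)^\nu$. By Markov's inequality, the last sum is $\lesssim N$ with probability at least $3/4$.
\end{proof}

We next show that from each shell the chain can either step to the adjacent inner shell or jump into $A_0$.

\begin{lemma}\label{lem:moves}
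There is $j_0\in\{1,\dots,J\}$ such that the following hold.
\begin{enumerate}
\item[(a)] On $A_0\times A_0$ we have $k\gtrsim(V/N+\Lambda^2)^{-1}$.
\item[(b)] For each $1\le j\le j_0$ there is a set $U_j\subset A_0$ such that $\mu\,\sigma(\cdot\mid U_j)\lesssim\pi_S$, and $P(z,\cdot)\gtrapprox N^{-\kappa}\sigma(\cdot\mid U_j)$ for all $z\in A_j$.
\item[(c)] Let $z\in A_j$ and $y\in A_{j-1}$. Then $P(z,y)\gtrapprox N^{-\kappa}q(z,y)$ if $j_0<j\le J$, and $P(z,y)\gtrsim q(z,y)$ if $J<j<n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:qb} and \eqref{eq:phat},
\[
Qw\lesssim1+\int_0^1(V\wedge v^{-1})^\gamma\dee v\lesssim V^{\gamma-1}\log(eV).
\]
Since $\hat p^{\,1-\theta}\lesssim V^{b-\gamma}$, it follows that
\[
p(y)^{1-\theta}Q(p^\theta)(z)=p_h\,\hat p(y)^{1-\theta}Qw(z)\lesssim h^{-d}\log(eV).
\]
Also $p\lesssim h^{-d}V$ and $\log(eV)\le V/N+\Lambda^2$. Now apply \eqref{eq:jensen} and \eqref{eq:qb}.

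For the other two parts we use the following consequence of \eqref{eq:P}. Suppose that $p(y)\ge p(z)$, and that each of the events $\{S_z\le T_z\}$ and $\{S_y\le T_y\}$ has probability at least $1/2$. Then, by independence,
\begin{equation}\label{eq:median}
P(z,y)\ge\frac N8q(z,y)\min\Big\{1,\frac{w(y)}{T_z},\frac{\hat p(y)\hat p(z)^{\theta-1}}{T_y}\Big\}\ge\frac N8q(z,y)\min\Big\{1,\frac{w(y)}{T_z\vee T_y}\Big\}.
\end{equation}
Let $\ell_j$ be the value of $\ell$ at $s=j\Delta$. For $1\le j\le J$ we have $\ell\approx\ell_j$ on $A_{j-1}\cup A_j$. Let $j_0$ be the largest $j\in\{1,\dots,J\}$ with $\ell_j>\ell_*$, and let $j_0=1$ if there is none. Since $\ell_1\asymp N\ge\ell_*$, we have $\ell_j\gtrsim\ell_*$ for all $1\le j\le j_0$.

(b) Put $K_j=\max\{\ell_j,N^\theta,N^{1/\gamma}\}\in[1,N]$ and $U_j=\{s<\Delta K_j^{-1/d}\}$. Then $\sigma(U_j)\asymp h^d/K_j$. Since $K_j\le V$, for $y\in U_j$ we have
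\[
\hat p(y)\gtrsim K_j^b\ge N^\gamma,\qquad w(y)\gtrsim K_j^\gamma\ge N\vee\ell_j^\gamma.
\]
Hence $p(y)\sigma(U_j)\gtrsim\mu K_j^{b-1}\ge\mu$, which is the first claim.

Now let $z\in A_j$, so that $\hat p(z)\lesssim1$. By Lemma~\ref{lem:sums}(a) we may take $T_z\lessapprox N+\ell_j^\gamma$ and $T_y\lessapprox N^\gamma$. The first inequality in \eqref{eq:median}, together with \eqref{eq:ell}, gives
\[
P(z,y)\gtrapprox h^{-d}\ell_j\asymp\frac{\ell_j}{K_j}\cdot\frac1{\sigma(U_j)},\qquad y\in U_j.
\]
By \eqref{eq:lstar}, $\ell_j/K_j\gtrsim\min\{1,\ell_*N^{-\theta},\ell_*N^{-1/\gamma}\}\ge N^{-\kappa}$.

(c) If $j_0<j\le J$, then $\ell_j^\gamma\le N^{1+\kappa}$. So we may take $T_z,T_y\lessapprox N^{1+\kappa}$, while $w(y)\gtrapprox1$. If $j>J$, then by Lemma~\ref{lem:sums}(c) we may take $T_z,T_y\lesssim Nw_j$, while $w(y)\ge w_j$. In both cases, apply the second inequality in \eqref{eq:median}.
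\end{proof}

The last lemma reduces the Poincar\'e inequality to one dimension. For $f\in L^2(\pi_S)$ put
\[
F_j=\Big(\frac1{m_j}\int_{A_j}f^2\dee\pi_S\Big)^{1/2},\qquad\mathcal E_j=\int_{A_j}\int_{A_{j-1}}(f(z)-f(y))^2P(z,\dee y)\,\pi_S(\dee z).
\]
Note that $\sum_j\mathcal E_j\le\mathcal E(f)$.

\begin{lemma}\label{lem:shell}
Let $2\le j<n$. If $P(z,y)\ge\lambda q(z,y)$ on $A_j\times A_{j-1}$, then $\lambda m_j(F_j-F_{j-1})^2\lesssim\mathcal E_j$.
\end{lemma}

\begin{proof}
Write points of the sphere as $(\vartheta\sin s,-\cos s)$ with $\vartheta\in\mathbb S^{d-1}$, and let $i=\min\{j,n-j\}$. We couple $Z\sim\pi_S(\cdot\mid A_j)$ and $Y\sim\pi_S(\cdot\mid A_{j-1})$ as follows. Draw the two radial coordinates independently from their marginal laws. Draw $\vartheta_Z$ uniformly, and then draw $\vartheta_Y$ uniformly from $\{\vartheta:\|\vartheta-\vartheta_Z\|\le1/i\}$. By rotation invariance, $\vartheta_Y$ is uniform, so both marginals are correct. Since $\sin s(Y)\le2i\Delta$, we have $\dist(Z,Y)\le(2+\pi)\Delta\le h$.

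By \eqref{eq:ps}, $p$ varies by at most a constant factor on $A_{j-1}$. Moreover, $\sigma(A_{j-1})\asymp h^di^{d-1}$, and the admissible directions $\vartheta_Y$ form a fraction $\asymp i^{1-d}$ of $\mathbb S^{d-1}$. So the conditional $\sigma$-density of $Y$ given $Z$ is $\lesssim h^{-d}$. By \eqref{eq:qb}, it is then $\lesssim q(Z,\cdot)$. Minkowski's inequality gives
\[
(F_j-F_{j-1})^2\le\E[(f(Z)-f(Y))^2]\lesssim\frac{\mathcal E_j}{\lambda m_j}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:student}]
\emph{Lower bound.} Let $f\in L^2(\pi_S)$, and subtract a constant so that $\int_{A_0}f\,\dee\pi_S=0$. By Lemma~\ref{lem:moves}(a),
\begin{equation}\label{eq:core}
m_0F_0^2=\frac1{2m_0}\iint_{A_0^2}(f(z)-f(y))^2\pi_S(\dee z)\pi_S(\dee y)\lesssim(V/N+\Lambda^2)\,\mathcal E(f).
\end{equation}
For $1\le j\le j_0$, integrate the inequality $f(z)^2\le2f(y)^2+2(f(z)-f(y))^2$ against $\pi_S(\dee z\mid A_j)\,\sigma(\dee y\mid U_j)$. Lemma~\ref{lem:moves}(b) and \eqref{eq:mass} give
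\begin{equation}\label{eq:inner}
\mu F_j^2\le Cm_0F_0^2+N^\kappa e^{C\Lambda}\mathcal E(f).
\end{equation}
For $j_0<j\le J$, Lemmas~\ref{lem:moves}(c) and~\ref{lem:shell} give $\mu(F_j-F_{j-1})^2\lessapprox N^\kappa\mathcal E_j$. We have $F_j^2\le2F_{j_0}^2+2J\sum_{i=j_0+1}^j(F_i-F_{i-1})^2$ and $J\lesssim\Lambda$. So \eqref{eq:inner} holds for all $1\le j\le J$, with a larger $C$.

For $j>J$ we use $F_j^2\le2F_J^2+2n\sum_{i=J+1}^j(F_i-F_{i-1})^2$. By \eqref{eq:mass} and the same two lemmas,
\begin{equation}\label{eq:outer}
\sum_{j\ge1}m_jF_j^2\lesssim\mu\max_{1\le j\le J}F_j^2+n^2\sum_{i>J}m_i(F_i-F_{i-1})^2\lesssim\mu\max_{1\le j\le J}F_j^2+h^{-2}\mathcal E(f).
\end{equation}
Combining \eqref{eq:core}, \eqref{eq:inner} and \eqref{eq:outer}, we obtain
\[
\Var_{\pi_S}(f)\le\sum_{j\ge0}m_jF_j^2\lesssim\big(h^{-2}+V/N+N^\kappa e^{C\Lambda}\big)\mathcal E(f).
\]
This is the lower bound.

\emph{Upper bound.} By Proposition~\ref{prop:upper}, it remains to show that $\Gap(P)\lessapprox N^{-\kappa}$. This is trivial unless $\kappa>0$ and $N\ge2$, which we now assume.

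Consider the points $z$ with $\ell_*/4\le\ell(z)\le\ell_*/2$. They form a set of positive mass. Since $1\le\ell_*\le N$, they satisfy $h<s(z)\le2h\Lambda$. So $z\in I$, $w(z)\le1$ and $\hat p(z)\gtrapprox1$. We bound $a(z)$ using \eqref{eq:P}.

Off the cap we have $w(y)\le1$. By Lemma~\ref{lem:sums}(b),
\[
\int_{\{v>1\}}P(z,y)\,\sigma(\dee y)\le N\,\E[(1+S_z)^{-1}]\lessapprox N\ell_*^{-\gamma}=N^{-\kappa}.
\]
In the cap we have $\ell(y)\asymp N$. By Lemma~\ref{lem:sums}(b), \eqref{eq:phat} and \eqref{eq:ell},
\[
P(z,y)\le Nq(z,y)\min\Big\{1,\frac{\hat p(y)}{\hat p(z)}\E[(1+S_y)^{-1}]\Big\}\lessapprox h^{-d}\ell_*\min\{1,(N^\theta v(y))^{-b}\}.
\]
Since $b\ge2$, the integral of this over the cap is $\lessapprox\ell_*N^{-\theta}=N^{-\kappa}$. Hence $a(z)\lessapprox N^{-\kappa}$, and \eqref{eq:hold} completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:opt}}\label{app:opt}

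\begin{proof}
In both parts $N\le R^{d\delta}$ with $\delta<1$. So $e^{C\Lambda}=R^{o(1)}$, and $h_*$ is at most a negative power of $R$. Also $N/(Rh_*)^d=h_*^2\to0$. It follows that every $h\asymp h_*$ lies in the range of Theorem~\ref{thm:student} once $R$ is large. Moreover,
\[
h_*^2N^\kappa=\big(N^{1/\delta_*}R^{-d}\big)^{2/(d+2)}.
\]

(i) If $\delta<\delta_*$, this quantity is at most a negative power of $R$. Hence $h_*^2\le N^{-\kappa}e^{-C\Lambda}$ for large $R$, and Theorem~\ref{thm:student} gives $\Gap(P_N)\ge ch_*^2$ at $h=h_*$. Proposition~\ref{prop:upper} gives the matching upper bound for every $h$.

(ii) Suppose that, for some $c'>0$, there are a sequence $R\to\infty$ and step sizes $h$ with $\Gap(P_N)\ge c'h_*^2$. Proposition~\ref{prop:upper} forces $h\asymp h_*$, with constants depending on $c'$. Theorem~\ref{thm:student} then gives $c'h_*^2N^\kappa\le Ce^{C\Lambda}=R^{o(1)}$. This is impossible, because for $\delta>\delta_*$ the left side grows like a positive power of $R$.
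\end{proof}

\end{document}
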